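\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{Rapid Mixing of Swap Algorithms for Weighted Binary Matrices with Arbitrary Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Null models for binary matrices often fix the row and column sums, give each cell a weight, and forbid some cells. We prove that the weighted swap and Rectangle Loop algorithms mix in time polynomial in the size of the matrix and the ratio of the positive weights. This holds for all margins and all weights, provided that the sets of permitted cells in the rows are nested, and in particular when no cell is forbidden. A polynomial bound for all margins was previously known only for the uniform distribution without forbidden cells. Nestedness is the exact condition: every other connected pattern of permitted cells gives exponentially slow mixing for some margins once rows and columns are duplicated. The method also gives rapid mixing for weighted simple graphs, directed graphs and tournaments with arbitrary prescribed degrees.
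\end{abstract}

\section{Introduction}\label{sec:intro}

An ecologist who records which species live on which islands obtains a binary matrix. To decide whether the matrix shows competition, one compares it with random matrices having the same row and column sums. The uniform distribution on these matrices accounts for common species and for rich islands. It does not account for an island suiting one species better than another, or being unable to support a species at all. The null model of Connor and Simberloff \cite{CS79} already included restrictions of the last kind.

Harrison and Miller \cite{HM13} describe these effects by weights $w_{ij}\ge0$. Given row sums $\mathbf r$ and column sums $\mathbf c$, the target distribution on $m\times n$ binary matrices with these margins is
\begin{equation}\label{eq:target}
\pi(A)=\frac{w(A)}{Z},\qquad w(A)=\prod_{(i,j):\,A_{ij}=1}w_{ij}.
\end{equation}
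For example, if the entries are independent with log-odds $\alpha_i+\beta_j+\theta z_{ij}$, then their law given the margins is \eqref{eq:target} with $w_{ij}=e^{\theta z_{ij}}$. Thus \eqref{eq:target} is needed both to adjust a test for a covariate and to compute its power against that covariate.

A cell of weight zero is a \emph{structural zero}, and the other cells form the \emph{support}. We view the support as a bipartite graph on the rows and columns. It is \emph{nested} if, of any two rows, one is permitted in every column in which the other is permitted. Table~\ref{tab:supports} gives examples. We write $W$ for the ratio of the largest weight to the smallest positive weight.

\begin{table}[htbp]
\caption{Three supports, with $*$ marking a permitted cell. Islands are ordered by size. The first two supports are nested.}
\label{tab:supports}
\centering
\begin{tabular}{ccc}
\toprule
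No restriction & Lower limits on size & Lower and upper limits\\
\midrule
$\begin{bmatrix}*&*&*\\ *&*&*\end{bmatrix}$ &
$\begin{bmatrix}0&*&*\\ 0&0&*\end{bmatrix}$ &
$\begin{bmatrix}*&*&0\\ 0&*&*\end{bmatrix}$\\
\bottomrule
\end{tabular}
\end{table}

Two kinds of samplers are used in practice. The first is sequential importance sampling \cite{CDHL05,HM13}. The second is Markov chain Monte Carlo based on swaps, which includes the swap algorithm \cite{BC89,RJB96}, the Curveball algorithm \cite{SNB14} and Wang's Rectangle Loop algorithm \cite{Wan20}. Fout, Fosdick and Hitt \cite{FFH20} adapted swaps to \eqref{eq:target}. They proved irreducibility on nested supports, whose zeros they call monotonic, and studied mixing by simulation. One can also sample \eqref{eq:target} in polynomial time by a reduction to the permanent \cite{JSV04}, but this gives no guarantee for the swap chains.

Kannan, Tetali and Vempala \cite{KTV99} conjectured that the uniform swap chain mixes rapidly for all margins. For many years this was known only under conditions on the margins, such as P-stability \cite{JS90,EGM22}. Fu, Qin and Wang \cite{FQW26} recently proved the conjecture with the optimal worst-case spectral gap, and the uniform case for simple graphs was proved in \cite{Ope26}. The argument of \cite{FQW26} uses harmonic analysis for permutations of columns with equal sums. General weights destroy this symmetry. For structural zeros, the closest result is that of Dyer, Jerrum and M\"uller \cite{DJM17}. They prove rapid mixing on supports lying between two staircases, when all margins and all positive weights equal $1$.

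In this paper we prove three main results.
\begin{enumerate}
\item On every nested support, for all margins and all weights, the weighted swap, Rectangle Loop and Curveball chains defined below have spectral gap at least $(mnW)^{-\kappa}$, where $\kappa$ is an absolute constant (Theorem~\ref{thm:nested}).
\item Among families of supports closed under deleting and duplicating rows and columns, such a bound holds exactly when all connected components are nested. Every other family has exponentially slow instances with $W=1$ (Corollary~\ref{cor:dichotomy}).
\item Polynomial bounds also hold for weighted simple graphs, directed graphs and tournaments with any prescribed degrees (Theorem~\ref{thm:positive} and Section~\ref{sec:networks}).
\end{enumerate}
Section~\ref{sec:existing} recalls the existing algorithms and proof methods, and Section~\ref{sec:loop} adds weights to the Rectangle Loop algorithm. Section~\ref{sec:theory} proves the mixing bounds. Section~\ref{sec:examples} contains the slow examples and the applications.

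\section{Existing Methods}\label{sec:existing}

Let $\Sigma$ be the set of matrices with the given margins and positive weight. We assume $|\Sigma|\ge2$. After deleting forced rows and columns, we may assume $0<r_i<n$ and $0<c_j<m$. A \emph{swap} exchanges a submatrix $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, in either direction. For a $\pi$-reversible kernel $P$, put
\[
\mathcal E_P(f)=\frac12\sum_{A,B}\pi(A)P(A,B)\bigl(f(A)-f(B)\bigr)^2,
\qquad
\gap(P)=\min_{f\text{ nonconstant}}\frac{\mathcal E_P(f)}{\Var_\pi f}.
\]
Every state has probability at least $(2W)^{-mn}$. Hence, from any start, the lazy chain $(I+P)/2$ is within total variation distance $\varepsilon$ of $\pi$ after
\begin{equation}\label{eq:mix}
O\Bigl(\gap(P)^{-1}\bigl(mn\log(2W)+\log(1/\varepsilon)\bigr)\Bigr)
\end{equation}
steps \cite[Chapter 12]{LP17}.

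\subsection{Swap Algorithm}

The weighted swap kernel $P_s$ picks a uniformly random $2\times2$ submatrix of the current state $A$. If it can be swapped, the resulting matrix $B$ is accepted with probability $\min\{1,w(B)/w(A)\}$. The swap algorithm of \cite{FFH20} uses a different proposal and acceptance rule. Its off-diagonal probabilities are at least a constant times those of $P_s$, so our lower bounds on the gap apply to it too.

\subsection{Curveball Algorithm}

The weighted Curveball kernel $P_c$ picks two rows uniformly and redraws them from their conditional law under $\pi$, given the other rows. This is the Gibbs version of the algorithm. The version in \cite{FFH20} accepts or rejects a uniform trade, and we claim no mixing guarantee for it.

A reversible kernel has Dirichlet form at most twice the variance. Applying this to the swaps within each pair of rows gives $\mathcal E_{P_s}\le2\mathcal E_{P_c}$. Sharper comparisons in the uniform case appear in \cite{CK18}.

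\subsection{Proof Methods}

The classical analysis of swap chains \cite{JS90,KTV99,CDG07} splits the difference of two states into closed trails and exchanges one trail at a time. During an exchange, both states have slightly wrong margins. There can be exponentially more matrices with these margins than with the correct ones, which is the reason for stability assumptions.

We instead move both ends of the exchanged segment, forwards and backwards, in an order determined by the margins. The order comes from the mountain climbing theorem \cite{Whi66}. That theorem was used for canonical paths on matchings in \cite{BRVV08} and \cite{DJM17}, and we owe this idea to those papers.

For structural zeros we also reveal one cell at a time, as in the martingale method of Lu and Yau \cite{LY93}. Flows between the resulting conditional laws were used for matchings in \cite{CFJ25}. Our flows are allowed to fail with small probability.

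\section{Weighted Rectangle Loop Algorithm}\label{sec:loop}

Algorithm~\ref{alg:loop} is the Rectangle Loop proposal of \cite{Wan20} followed by a Metropolis step.

\begin{algorithm}
\caption{One step of the weighted Rectangle Loop algorithm from $A\in\Sigma$}\label{alg:loop}
\begin{algorithmic}[1]
\State Draw a cell $(i,j)$ uniformly
\If{$A_{ij}=1$}
\State Draw $j'$ uniformly subject to $A_{ij'}=0$, then $i'$ uniformly subject to $A_{i'j'}=1$
\Else
\State Draw $i'$ uniformly subject to $A_{i'j}=1$, then $j'$ uniformly subject to $A_{i'j'}=0$
\EndIf
\If{a swap in rows $i,i'$ and columns $j,j'$ is possible and gives $B$}
\State Move to $B$ with probability $\min\{1,w(B)/w(A)\}$
\EndIf
\end{algorithmic}
\end{algorithm}

As shown in \cite{Wan20}, summing over the four possible starting cells gives the proposal probability
\[
\frac1{mn}\Bigl(\frac1{n-r_i}+\frac1{n-r_{i'}}\Bigr)\Bigl(\frac1{c_j}+\frac1{c_{j'}}\Bigr)
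\ \ge\ \binom m2^{-1}\binom n2^{-1}.
\]
This expression is symmetric in $A$ and $B$. The kernel $P_r$ of Algorithm~\ref{alg:loop} is therefore $\pi$-reversible, and it dominates $P_s$ off the diagonal.

Write $A\sim B$ when two states differ by one move, here a swap, and define
\[
\cD(f)=\sum_{A\sim B}\min\{\pi(A),\pi(B)\}\bigl(f(A)-f(B)\bigr)^2,
\]
where the sum is over ordered pairs. The preceding comparisons give
\begin{equation}\label{eq:compare}
\mathcal E_P(f)\ge \frac{\cD(f)}{(mn)^2}\qquad\text{for }P\in\{P_s,P_r,P_c\}.
\end{equation}
It remains to bound the variance in terms of $\cD$.

\section{Theoretical Results}\label{sec:theory}

In this section a state is a graph, or an orientation of a graph, on $N\ge3$ vertices. For matrices, $N=m+n$. We scale the positive weights to lie in $[1,W]$, which does not change $\pi$. All constants in $O(\cdot)$ are absolute.

The \emph{distance} between two states is the number of edges on which they differ. At most $N^{2R}$ graphs or orientations lie within distance $R$ of a given one, and their weights are within a factor $W^R$ of its weight. Put
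\[
g_R(A)=\sum_{B:\ \operatorname{dist}(A,B)\le R}\bigl(f(A)-f(B)\bigr)^2,
\qquad \cD_R(f)=\sum_A\pi(A)g_R(A),
\]
where $A$ and $B$ range over the state space.

Suppose that any two states at distance at most $R$ are connected by at most $R'$ moves, through states within distance $R'$ of the first. Each move is then used by at most $N^{O(R')}$ pairs, so Cauchy--Schwarz gives
\begin{equation}\label{eq:local}
\cD_R(f)\le(NW)^{O(R')}\,\cD(f).
\end{equation}

For vertices $u,v$ we write $\delta_{uv}=\mathbf 1_v-\mathbf 1_u$. A \emph{trail} may repeat vertices but not edges. Paths and cycles repeat neither.

\subsection{Positive Weights}

We use the following discrete form of the mountain climbing theorem.

\begin{lemma}\label{lem:climb}
Let $h:\mathbb Z\to\mathbb R$ have period $\ell\ge2$. There is a sequence of at most $\ell^2$ unit lattice squares in the strip $\{(s,t):s\le t\le s+\ell\}$ with the following properties.
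\begin{enumerate}
\item Consecutive squares share a side.
\item The first square has a corner with $t=s$, and the last has a corner with $t=s+\ell$.
\item Every square has a corner with $h(s)\le h(t)$ and a corner with $h(s)\ge h(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By breaking ties, we may assume that $h$ is injective on one period. Shift the indices so that its maximum is at $0$ and its minimum is at $b$, where $0<b<\ell$. In the rectangle $[b-\ell,0]\times[0,b]$, color a lattice point $(s,t)$ red if $h(s)\ge h(t)$ and blue otherwise.

The sides $s=0$ and $t=b$ are red, and all other boundary points are blue. So exactly two boundary edges have ends of different colors. One is at $(0,0)$ and the other is at $(b-\ell,b)$. Every unit square has an even number of two-colored sides. Join two squares when they share such a side. The squares at $(0,0)$ and $(b-\ell,b)$ either coincide or are the only two vertices of odd degree in this graph. In both cases a path connects them.
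\end{proof}

For simple graphs, a swap replaces two disjoint edges $ab,cd$ by two absent edges $ac,bd$.

\begin{theorem}\label{thm:positive}
Let $\Sigma$ be the set of all binary matrices with given margins, or of all simple graphs with given degrees. Give every cell or pair of vertices a weight in $[1,W]$, and let $\pi$ be proportional to the product of the weights of the ones or edges. Then for every $f$,
\[
\Var_\pi f\le(NW)^{O(1)}\,\cD(f).
\]
\end{theorem}

\begin{proof}
Regard a matrix as a bipartite graph, and let $d$ be the degree vector. Draw $X$ and $Y$ independently from $\pi$. At a vertex $z$, the sets $X\setminus Y$ and $Y\setminus X$ have the same number $o_z$ of edges. Match them uniformly at random at each vertex. This \emph{pairing} $\psi$ is one of $\prod_z o_z!$ possibilities, and it splits $X\triangle Y$ into at most $N^2$ closed alternating trails.

List the trails in an order depending only on $\psi$. For the $i$th trail $C$, the map $(X,Y,\psi)\mapsto(X\triangle C,Y\triangle C,\psi)$ is an involution that preserves probability. Exchanging the trails one at a time and applying Cauchy--Schwarz, we get
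\begin{equation}\label{eq:trails}
2\Var_\pi f=\bE\bigl(f(X)-f(Y)\bigr)^2\le N^2\,\bE\sum_C\bigl(f(X)-f(X\triangle C)\bigr)^2.
\end{equation}

\emph{A route for one trail.} Let $C$ have $2\ell$ edges. List its vertices periodically as $z_0,z_1,\dots$, with $z_0z_1\in X$. For matrices take $z_0$ to be a row. For $s\le t\le s+\ell$, exchange the segment from $u=z_{2s}$ to $v=z_{2t}$ between $X$ and $Y$. This gives graphs $X_{s,t}$ and $Y_{s,t}$ with degrees $d+\delta_{uv}$ and $d-\delta_{uv}$. If $u=v$, both lie in $\Sigma$.

Suppose that $u\ne v$ and $d_u\le d_v$. In $X_{s,t}$ the vertex $v$ has at least two more neighbors than $u$. It therefore has a neighbor $z\ne u$ that is not adjacent to $u$. Replacing $vz$ by $uz$ gives an element of $\Sigma$. In the same way, if $d_u\ge d_v$, then $Y_{s,t}$ is within distance $2$ of $\Sigma$.

Apply Lemma~\ref{lem:climb} with $h(s)=d_{z_{2s}}$. Moving between corners of one square changes $X_{s,t}$ and $Y_{s,t}$ in at most four edges. Hence, at every corner of every square in the sequence, \emph{both} graphs are within distance $6$ of $\Sigma$.

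For each square, choose a corner and an element of $\Sigma$ near its graph $X_{s,t}$. After adding the endpoints and erasing loops, we obtain a route in $\Sigma$ from $X$ to $X\triangle C$. It has at most $N^4$ steps, each of distance at most $R=O(1)$. Therefore
\begin{equation}\label{eq:route}
\bigl(f(X)-f(X\triangle C)\bigr)^2\le N^4\sum_{A\text{ on the route}}g_R(A).
\end{equation}

\emph{The load on one state.} Fix graphs $X',Y'$, and count the choices of $(X,Y,\psi,C)$ and a segment of $C$ whose exchange gives $(X',Y')$. We have $X'\triangle Y'=X\triangle Y$, so the numbers $o_z$ are determined. Every pair in $\psi$ has one edge from $X'$ and one from $Y'$, except for at most two pairs at the ends of the segment. This leaves at most $N^{O(1)}\prod_z o_z!$ possibilities for $\psi$.

Given $\psi$, there are $N^{O(1)}$ choices of trail and segment, and each determines $X$ and $Y$. The triple $(X,Y,\psi)$ has probability $w(X')w(Y')/(Z^2\prod_z o_z!)$. The expected number of routes through $A$ is thus at most
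\[
\frac{N^{O(1)}}{Z^2}\sum_{\operatorname{dist}(X',A)\le6}w(X')\sum_{\operatorname{dist}(Y',\Sigma)\le6}w(Y')
\ \le\ (NW)^{O(1)}\pi(A).
\]
With \eqref{eq:trails} and \eqref{eq:route}, this gives $\Var_\pi f\le(NW)^{O(1)}\cD_R(f)$.

Finally, two states at distance at most $R$ differ only inside a set of at most $2R$ vertices. Their induced subgraphs on this set have equal degrees. Any two simple graphs with equal degrees are connected by swaps \cite{Hak62}, and the same holds for matrices with equal margins \cite{Rys57}. So \eqref{eq:local} applies with $R'=O(1)$.
\end{proof}

\subsection{Structural Zeros}

With structural zeros, the edge $uz$ in the last proof may be forbidden, and comparing degrees no longer tells us which graph can be repaired. We treat this case in the setting of orientations.

Let $G$ be a simple graph on $N$ vertices, and give each direction of each edge a weight in $[1,W]$. The weight $w(X)$ of an orientation $X$ is the product of the weights of its arcs. Let $\Omega(d)$ be the set of orientations with out-degree vector $d$, and let $Z(d)$ be its total weight. We write $X^F$ for $X$ with the edges of $F$ reversed. Reversing a directed trail from $u$ to $v$ adds $\delta_{uv}$ to the out-degree vector. A \emph{move} reverses a directed cycle that has no chord in $G$, and $\cD$ now refers to these moves.

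Call $G$ \emph{$k$-joined} if any two disjoint segments of a cycle of $G$, with $k$ vertices each, are joined by an edge of $G$. A chordless cycle in such a graph has length at most $2k+1$.

\begin{theorem}\label{thm:general}
Let $G$ be $k$-joined, let $\Omega(d)$ be nonempty, and let $\pi=w/Z(d)$ on $\Omega(d)$. Then for every $f$,
\[
\Var_\pi f\le(NW)^{O(k)}\,\cD(f).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first deduce the result for matrices.

\begin{theorem}\label{thm:nested}
There is an absolute constant $\kappa$ with the following property. Suppose that every connected component of the support is nested. Then for all margins and all weights, each of $P_s$, $P_r$ and $P_c$ has spectral gap at least $(mnW)^{-\kappa}$. For $0<\varepsilon\le1/2$, their lazy versions reach total variation distance $\varepsilon$ from any start in $(mnW)^{O(1)}\log(1/\varepsilon)$ steps.
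\end{theorem}

\begin{proof}
Let $G$ be the support. Direct a permitted cell from its row to its column, with weight $w_{ij}$, if it holds a one. Otherwise direct it from its column to its row, with weight $1$. Row $i$ then has out-degree $r_i$, and column $j$ has out-degree $\deg_G(j)-c_j$. This identifies $\Sigma$ with some $\Omega(d)$ and preserves weights.

Consider disjoint edges $ij$ and $i'j'$ in one component. By nestedness, $ij'$ or $i'j$ is an edge. Thus $G$ is $2$-joined. Since $G$ is bipartite, its chordless cycles have length four, so the moves are swaps. Now apply Theorem~\ref{thm:general}, \eqref{eq:compare} and \eqref{eq:mix}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

Order the vertices, and reveal the directions of the edges in order of their smaller endpoints. Consider one stage. Let $e=xy$ be the next edge, with $x<y$, and let $H$ be the graph of unrevealed edges, including $e$. Then
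\begin{equation}\label{eq:joined}
\begin{gathered}
\text{any two disjoint $k$-vertex segments of a cycle of $H$,}\\
\text{both avoiding $x$, are joined by an edge of $H$.}
\end{gathered}
\end{equation}
Indeed, all vertices of these segments come after $x$, so no edge between them has been revealed.

The conditional law at this stage is again a weighted law on orientations with fixed out-degrees. Until the end of Lemma~\ref{lem:edge}, the symbols $d,\Omega,Z,\pi,\cD_R$ refer to this model on $H$.

Let $\Omega_1$ and $\Omega_0$ be the parts of $\Omega(d)$ in which $e$ is directed $x\to y$ and $y\to x$, respectively. Assume that both are nonempty. Let $Z_i$ be the weight of $\Omega_i$, and let $\pi_i$ be the conditional law on it. Let $\phi(b)$ be the total weight of the orientations of $H-e$ with out-degree vector $b$. Deleting $e$ identifies $\Omega_i$ with the orientations counted by $\phi(a_i)$, where $a_1=d-\mathbf 1_x$ and $a_0=d-\mathbf 1_y$.

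We will couple $\pi_1$ and $\pi_0$ by reversing one cycle, and then replace most of these reversals by short steps. The first two lemmas control the weight of states with wrong degrees. The first is an exchange inequality of the kind familiar for Lorentzian polynomials \cite{BH20}.

\begin{lemma}\label{lem:exchange}
If $b_u>b'_u$, then
\[
\phi(b)\phi(b')\le\sum_{v:\ b_v<b'_v}\phi(b+\delta_{uv})\,\phi(b'-\delta_{uv}).
\]
\end{lemma}

\begin{proof}
Take orientations $X,Y$ of $H-e$ with out-degrees $b,b'$. Let $D$ consist of the arcs of $X$ that disagree with $Y$. Its out-degrees and in-degrees satisfy $o_z-i_z=b_z-b'_z$.

Start at $u$, repeatedly follow a uniformly chosen unused outgoing arc of $D$, and stop at the first vertex $v$ with $b_v<b'_v$. The walk cannot get stuck earlier. A resulting trail $T$ that leaves each vertex $z$ exactly $n_z$ times has probability $q(T)=\prod_z(o_z-n_z)!/o_z!$.

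The pair $(X^T,Y^T)$ has out-degrees $b+\delta_{uv}$ and $b'-\delta_{uv}$, and the same product of weights as $(X,Y)$. In $D^T$, the in-degree of $u$ is $i_u+1\le o_u$. At every other vertex left by $T$, the in-degree is $i_z\le o_z$. Hence the analogous walk from $u$, run backwards along the arcs of $D^T$, traces $T$ with probability at least $q(T)$. It follows that the sum of $q(T)$ over all $(X,Y,T)$ giving a fixed pair $(X^T,Y^T)$ is at most $1$. Summing $w(X)w(Y)q(T)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:potential}
There are positive numbers $\lambda_v$ such that, for all $u,v$ and for both $i=0,1$,
\[
\phi(a_i+\delta_{uv})\le N^2\frac{\lambda_v}{\lambda_u}\,\phi(a_i).
\]
Consequently,
\begin{equation}\label{eq:potential}
Z(d+\delta_{uv})\le N^2\frac{\lambda_v}{\lambda_u}Z(d),
\qquad
\pi_i(u\to v)\le WN^2\frac{\lambda_v}{\lambda_u},
\end{equation}
where the second inequality holds for every edge $uv$ of $H-e$.
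\end{lemma}

\begin{proof}
Put $\rho(u,v)=N^{-2}\max_i\phi(a_i+\delta_{uv})/\phi(a_i)$. We claim that the product of $\rho$ along any closed sequence of vertices $u_0,u_1,\dots,u_r=u_0$ is at most $1$. Given the claim, let $\lambda_v$ be the largest product of $\rho$ along a sequence ending at $v$, the empty product included. Then $1\le\lambda_v<\infty$ and $\lambda_v\ge\lambda_u\rho(u,v)$, as required.

To prove the claim, choose any indices $i_j\in\{0,1\}$ and put $b^j=a_{i_j}+\delta_{u_{j-1}u_j}$. We must show that
\begin{equation}\label{eq:product}
\prod_{j=1}^r\phi(b^j)\le N^{2r}\prod_{j=1}^r\phi(a_{i_j}).
\end{equation}
We may assume that the left side is positive.

Suppose that two vectors in the list satisfy $b_u\ge b'_u+2$. By Lemma~\ref{lem:exchange}, we can replace them by $b+\delta_{uv}$ and $b'-\delta_{uv}$, for some $v$ with $b_v<b'_v$, and lose at most a factor $N$ in the product. This lowers $S=\sum_j\|b^j-d\|_2^2$ by at least $2$. Initially $S\le5r$. Always $S\ge r$, because the coordinates of each $b^j-d$ sum to $-1$. So after at most $2r$ replacements, any two vectors differ by at most $1$ in every coordinate.

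The sum of the vectors is still $\sum_j a_{i_j}$. Each vector must therefore agree with $d$ outside $\{x,y\}$ and have $x$-coordinate $d_x-1$ or $d_x$. The final list is thus a rearrangement of $(a_{i_j})$, which proves \eqref{eq:product}.

The first bound in \eqref{eq:potential} follows by summing over the two directions of $e$. For the second, reversing the arc $u\to v$ is an injection into the orientations counted by $\phi(a_i+\delta_{uv})$, and it changes weights by at most a factor $W$.
\end{proof}

Next we construct the coupling. For a directed cycle $C$, let $C[u,v]$ denote its directed segment from $u$ to $v$.

\begin{lemma}\label{lem:cycle}
One can draw $X\sim\pi_1$ together with a directed cycle $C$ of $X$ through $e$ so that $X^C\sim\pi_0$ and, for all $u\ne v$ and all orientations $X'$,
\begin{equation}\label{eq:partial}
\Prob\bigl(u,v\in C\text{ and }X^{C[u,v]}=X'\bigr)\le N^2\,\frac{w(X')\,Z(d+\delta_{vu})}{Z_0Z_1}.
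\end{equation}
\end{lemma}

\begin{proof}
Draw $Y\sim\pi_0$ independently of $X$, and let $D$ be the set of edges on which they disagree. In $X$, this set has the same number $o_z$ of incoming and outgoing arcs at each vertex $z$. Pair them uniformly at random. Enter $y$ along $e$, and follow the pairs until the first arrival at $x$. This gives a trail $T$ from $y$ to $x$. If $T$ leaves $z$ exactly $n_z$ times, its probability is $q(T)=\prod_z(o_z-n_z)!/o_z!$.

We erase the loops of $T$. Put $y_0=y$, and let $e_j=y_jy_{j+1}$ be the arc by which $T$ leaves $y_j$ for the last time. Continue until $y_r=x$. Then
\[
T=L_0\,e_0\,L_1\,e_1\cdots L_{r-1}\,e_{r-1},
\]
where $L_j$ is a possibly empty closed trail at $y_j$. Let $C$ be the cycle $e,e_0,\dots,e_{r-1}$.

Let $I$ be either $C$ or a segment $C[u,v]$, and put $(X',Y')=(X^I,Y^I)$. This pair also disagrees exactly on $D$, and $w(X')w(Y')=w(X)w(Y)$. Form a trail $T_I$ in the undirected graph by traversing $L_j$ backwards whenever $e_j\in I$. It has the same numbers $n_z$ and the same last exits $e_j$ as $T$.

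The map $(X,Y,T,I)\mapsto(X',Y',T_I)$ is injective. Indeed, $T_I$ determines $C$ with its direction. The set $I$ consists of the edges on which $X'$ opposes this direction. From $I$ we recover $X$, $Y$ and $T$.

In $X'$, the piece of $T_I$ formed by $L_j$ and $e_j$ runs along the arcs if $e_j\notin I$, and against them if $e_j\in I$. Consider consecutive edges of $eT_I$. They consist of one incoming and one outgoing arc at their common vertex, with two possible exceptions when $I=C[u,v]$. There is one pair of incoming arcs at $u$, unless $u=x$. There is one pair of outgoing arcs at $v$, unless $v=x$.

First let $I=C$. Pair the incoming and outgoing arcs of $D$ in $X'$ uniformly, and follow the pairs from $e$ at $y$ until reaching $x$, ignoring directions. This produces $T_I$ with probability $q(T)$. By injectivity, the sum of $q(T)$ over the preimages of $(X',Y')$ is at most $1$. Hence, for $X'\in\Omega_0$,
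\[
\Prob(X^C=X')\le\sum_{Y'\in\Omega_1}\frac{w(X')w(Y')}{Z_0Z_1}=\pi_0(X').
\]
Both sides sum to $1$, so equality holds.

Now let $I=C[u,v]$. Use the same random procedure, except at $u$ and $v$. There, choose uniformly among the pairings with exactly one pair of incoming arcs at $u$, or of outgoing arcs at $v$. At each $z\in\{u,v\}$ the number of choices is
\[
\binom{o_z+1}{2}(o_z-1)!\le N\,o_z!.
\]
If $z\ne x$, exactly $(o_z-n_z)!$ of them contain the pairs used by $eT_I$. The pairing at $x$ is never used. Thus $T_I$ is produced with probability at least $q(T)/N^2$, and the sum of $q(T)$ over the preimages of $(X',Y')$ is at most $N^2$. Summing over $Y'\in\Omega(d+\delta_{vu})$ gives \eqref{eq:partial}.
\end{proof}

Fix $0<\eta\le1/4$ and put $K=WN^4/\eta$. Call an orientation \emph{regular} if each of its arcs $u\to v$, other than the one on $e$, satisfies $\lambda_u\le K\lambda_v$. By \eqref{eq:potential} and a union bound,
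\begin{equation}\label{eq:regular}
\pi_i(\text{not regular})\le\eta\qquad(i=0,1).
\end{equation}

\begin{lemma}\label{lem:route}
Let $C$ be a directed cycle through $e$ in $X\in\Omega_1$, and suppose that $X$ and $X^C$ are regular. There is a route in $\Omega(d)$ from $X$ to $X^C$ with at most $N^2$ steps, each of distance $O(k)$. Every state on it is within distance $O(k)$ of $X$, of $X^C$, or of some $X^{C[u,v]}$ with $u\ne v$ and $\lambda_u\le K^{3k}\lambda_v$.
\end{lemma}

\begin{proof}
List the vertices of $C$ in order as $z_0=x,z_1,z_2,\dots$, and put $\ell=\lfloor|C|/(k+1)\rfloor$. If $\ell\le1$, one step suffices. Otherwise define blocks
\[
B_s=\{z_{s(k+1)+1},\dots,z_{s(k+1)+k}\}\qquad(0\le s<\ell),
\]
and read block indices modulo $\ell$. The blocks avoid $x$, and no edge of $C$ joins two different blocks. Consecutive blocks are at distance $O(k)$ along $C$.

By \eqref{eq:joined}, we can choose a chord of $C$ between every two blocks. The directions of these chords in $X$ define a tournament on the block indices. Let $h(s)$ be the out-degree of $s$ in this tournament. Let $b_s$ be the first vertex of $B_s$. Put $X_{s,t}=X^{C[b_s,b_t]}$ for $s<t<s+\ell$, and put $X_{s,s}=X$ and $X_{s,s+\ell}=X^C$. We prove two claims for $s<t<s+\ell$.

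\emph{Claim 1. If $h(s)\le h(t)$, then $X_{s,t}$ is within distance $O(k)$ of $\Omega(d)$.}

For any $u\in B_s$ and $v\in B_t$, the orientation $X^{C[u,v]}$ is within distance $2k$ of $X_{s,t}$. Its out-degree vector is $d+\delta_{uv}$. Both halves of $C$ run from $v$ to $u$ in it, and the chords keep their directions. It suffices to choose $u,v$ so that it contains a directed walk of length $O(k)$ from $v$ to $u$. Reversing a path contained in that walk restores the out-degrees.

For a block $j$ other than $s,t$, let $j'$ be the next block on the way from $t$ to $s$. That is, $j'=j-1$ if $s<j<t$, and $j'=j+1$ if $t<j<s+\ell$. The required walk exists in each of three cases.
\begin{itemize}
\item If $t\to s$, use that chord.
\item If $t\to j$ and $j'\equiv s$, use the chord into $B_j$ and follow $C$ to $u=b_s$.
\item If $t\to j$ and $j'\to s$, use the chord into $B_j$, follow $C$ into $B_{j'}$, and leave by the chord into $B_s$.
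\end{itemize}
Suppose that none of these cases occurs. Then $s\to t$, and $j\mapsto j'$ maps the out-neighbors of $t$ injectively to out-neighbors of $s$ other than $t$. This gives $h(s)>h(t)$, a contradiction.

\emph{Claim 2. If $h(s)\ge h(t)$, then $\lambda_{b_s}\le K^{3k}\lambda_{b_t}$.}

By Landau's argument \cite{Lan53}, either $s\to t$, or $s\to j\to t$ for some $j$. Otherwise $t$ would point to $s$ and to every out-neighbor of $s$, giving $h(t)>h(s)$. An edge of $C$ inside a block has opposite directions in the regular orientations $X$ and $X^C$. So $\lambda$ varies by a factor of at most $K^{k-1}$ on each block. Along a chosen chord, $\lambda$ decreases by a factor of at most $K$. At most three blocks and two chords are involved, which proves the claim.

Apply Lemma~\ref{lem:climb} to $h$. The orientations at the corners of one square are within distance $O(k)$ of each other. By Claim 1, each square has a corner near $\Omega(d)$, and we choose a state of $\Omega(d)$ near it. By Claim 2, each square also has a corner of one of the three kinds in the statement. Corners on the boundary of the strip have both properties automatically. The chosen states, together with $X$ and $X^C$, form the route. It has at most $\ell^2+1\le N^2$ steps.
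\end{proof}

\begin{lemma}\label{lem:edge}
Put $p=\pi(\Omega_1)$ and $\Delta=\bE_{\pi_1}f-\bE_{\pi_0}f$. For some $R=O(k)$ depending only on $k$,
\[
p(1-p)\Delta^2\le(NW/\eta)^{O(k)}\,\cD_R(f)+32\eta\Var_\pi f.
\]
\end{lemma}

\begin{proof}
Take $(X,C)$ from Lemma~\ref{lem:cycle}, and put $\xi=f(X)-f(X^C)$. Then $\bE\xi=\Delta$. Let $F$ be the event that $X$ and $X^C$ are both regular. By \eqref{eq:regular}, $\Prob(F^c)\le2\eta\le1/2$. From the identity
\[
\Prob(F)\Delta=\bE[\xi\mathbf 1_F]+\bE[(\xi-\Delta)\mathbf 1_{F^c}]
\]
and Cauchy--Schwarz, we obtain $\Delta^2\le8\bE[\xi^2\mathbf 1_F]+16\eta\Var\xi$. Moreover,
\[
p(1-p)\Var\xi\le2p\Var_{\pi_1}f+2(1-p)\Var_{\pi_0}f\le2\Var_\pi f.
\]
It remains to bound $p(1-p)\bE[\xi^2\mathbf 1_F]$.

On $F$, take the route of Lemma~\ref{lem:route} with its loops erased. Then
\[
\xi^2\le N^2\sum_{A\text{ on the route}}g_R(A).
\]
Fix an orientation $X'$, and recall that $p(1-p)=Z_0Z_1/Z(d)^2$. Each of $p(1-p)\Prob(X=X')$ and $p(1-p)\Prob(X^C=X')$ is at most $w(X')/Z(d)$. If $\lambda_u\le K^{3k}\lambda_v$, then \eqref{eq:partial} and \eqref{eq:potential} give
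\[
p(1-p)\,\Prob\bigl(u,v\in C\text{ and }X^{C[u,v]}=X'\bigr)\le N^4K^{3k}\frac{w(X')}{Z(d)}.
\]
Sum over these pairs $u,v$ and over all $X'$ within distance $O(k)$ of $A$. The result is
\[
p(1-p)\,\Prob(F\text{ holds and $A$ is on the route})\le(NW/\eta)^{O(k)}\pi(A).
\]
Multiplying by $N^2g_R(A)$ and summing over $A$ completes the proof.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:general}]
We return to the original law $\pi$ on orientations of $G$. The conditional expectations of $f$, as the edges are revealed, form a martingale. At each stage the increment has conditional variance $p(1-p)\Delta^2$, or zero if the next edge is forced.

Apply Lemma~\ref{lem:edge} at every stage and take expectations. The conditional variances of $f$ average to at most $\Var_\pi f$, and the conditional forms average to at most $\cD_R(f)$. There are at most $N^2/2$ stages, so
\[
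\Var_\pi f\le\frac{N^2}{2}\Bigl((NW/\eta)^{O(k)}\cD_R(f)+32\eta\Var_\pi f\Bigr).
\]
With $\eta=1/(32N^2)$, this gives $\Var_\pi f\le(NW)^{O(k)}\cD_R(f)$.

It remains to pass from $\cD_R$ to $\cD$. Two states at distance at most $R$ differ by edge-disjoint directed cycles of total length at most $R$. Suppose that such a cycle has a chord $u\to v$. The chord and the segment from $v$ to $u$ form a shorter directed cycle. After reversing it, the chord and the remaining segment form another. Reversing that one restores the chord and completes the original reversal.

By induction, a directed cycle of length $L$ can be reversed by moves whose lengths $L_j$ satisfy $\sum_j(L_j-2)=L-2$. Since $L_j\ge3$, their total length is at most $3L$. So \eqref{eq:local} applies with $R'=3R=O(k)$.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

\subsection{A Concrete Example}

A power of $W$ cannot be avoided in Theorem~\ref{thm:nested}. Take $3\times3$ matrices with all margins $1$. Give the diagonal cells weight $1$ and the other cells weight $W$. The two cyclic permutations have weight $W^3$, and the three transpositions have weight $W^2$.

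Let $A$ be one of the cyclic permutations. Then $\pi(A)\le1/2$, and every swap from $A$ leads to a transposition. For any reversible chain moving by single swaps, the stationary flow out of $A$ is therefore at most $3\pi(A)/W$. Testing with the indicator of $A$ shows that the gap is at most $6/W$.

\subsection{Supports That Are Not Nested}

Two blocks of structural zeros can already make the chains exponentially slow. Our example is related to the examples of Blumberg and Matthews described in \cite{DJM17}. It uses the description of nearly triangular matrices by paths, as in \cite{EGM21}.

\begin{theorem}\label{thm:slow}
For every even $n\ge4$, one can obtain an $n\times n$ support by duplicating rows and columns of
\begin{equation}\label{eq:pattern}
\begin{bmatrix}*&*&0\\0&*&*\end{bmatrix}
\end{equation}
and choose margins with the following property. The swap chain is irreducible, but every chain that is reversible for the uniform law on $\Sigma$ and changes at most $n/20$ entries per step has gap at most $4\cdot2^{-n/5}$.
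\end{theorem}

\begin{proof}
Put $n=2q$. Take two complete bipartite graphs, each with rows $1,\dots,q$ and columns $0,\dots,q$. Identify their columns $0$, and identify their columns $q$. The resulting support has the required form.

Place column $j$ at position $2j$ and row $i$ at position $2i-1$. Direct every edge towards the larger position, and call this acyclic orientation $X_*$. Choose the margins obtained from $X_*$ by reversing a directed path from column $0$ to column $q$.

A state with these margins differs from $X_*$ on a set of arcs with net outflow $1$ at column $0$, net inflow $1$ at column $q$, and balance elsewhere. Since $X_*$ is acyclic, this set is a single directed path. Thus the states are the directed paths from column $0$ to column $q$, and each lies in one of the two copies. Three consecutive arcs of a path can be replaced by one arc using a swap. Any two paths of length two also differ by a swap. So the swap chain is irreducible.

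Let $S$ be the set of paths in the first copy, so that $\pi(S)=1/2$. These paths correspond to compositions of $2q$ into odd parts. Their number is the Fibonacci number $F_{2q}\ge2^{q-1}$.

Paths in different copies share no edge. The chain can therefore leave $S$ only from a path with at most $q/10$ arcs. The entropy bound for binomial sums shows that the number of these paths is at most
\[
\sum_{j\le q/10}\binom{2q}{j}\le2^{0.6q}.
\]
Testing with the indicator of $S$ bounds the gap by $2\cdot2^{0.6q}/F_{2q}\le4\cdot2^{-n/5}$.
\end{proof}

A Curveball trade changes at most eight entries in this example, since each row meets a path in at most two arcs. So the bound applies to all three algorithms for large $n$. The support lies between two staircases, which shows that the theorem of \cite{DJM17} does not extend from unit margins to arbitrary margins.

\begin{corollary}\label{cor:dichotomy}
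Let $\mathcal S$ be a family of supports closed under deleting and duplicating rows and columns. Exactly one of the following holds.
\begin{enumerate}
\item Every connected component of every support in $\mathcal S$ is nested. Then $P_s,P_r,P_c$ have gap at least $(mnW)^{-\kappa}$ for all margins and weights.
\item For all large even $n$, the family contains an $n\times n$ support with margins for which all three chains are irreducible and have gap at most $4\cdot2^{-n/5}$, even with $W=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The bound in the first case is Theorem~\ref{thm:nested}. Otherwise some component has two incomparable rows, and hence two disjoint edges with no edge between them. Take a shortest path between these two edges. It has length at least two. By minimality and bipartiteness, it forms an induced path together with the two edges.

The support therefore contains an induced path on five vertices. Up to reordering, this is the submatrix \eqref{eq:pattern} or its transpose. Delete the other rows and columns, and apply Theorem~\ref{thm:slow} or its transpose.
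\end{proof}

In the ecological setting, a minimum island size for each species always permits rapid mixing. Allowing both minimum and maximum sizes can make mixing exponentially slow, even with only two groups of species.

\subsection{Network Applications}\label{sec:networks}

In a $k$-joined graph, a move involves at most $2k+1$ vertices. Choose a length between $3$ and $2k+1$, and a uniformly random sequence of vertices of that length. If they form a chordless directed cycle, reverse it with the Metropolis probability. By Theorem~\ref{thm:general}, this chain has gap at least $(NW)^{-O(k)}$. This covers the following models, for all degrees and all weights.

\emph{Directed graphs.} Forbidding loops puts structural zeros on the diagonal. This support is $3$-joined. Indeed, one three-vertex path has two vertices on the same side, and any vertex on the opposite side is adjacent to at least one of them. The moves are the swaps and directed triangle reversals of \cite{RJB96}. A general mixing analysis under diagonal constraints is listed as open in \cite{NWZ26}.

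\emph{Scattered zeros.} If there is no $t\times t$ submatrix of structural zeros, the support is $2t$-joined. This is because a path on $2t$ vertices contains $t$ rows and $t$ columns.

\emph{Citation networks.} If a paper can cite only earlier papers, the support is nested. Swaps alone then mix rapidly.

\emph{Tournaments.} The complete graph is $1$-joined. Triangle reversals therefore mix rapidly on weighted tournaments with any score sequence. The uniform case is due to McShine \cite{McS00}.

\section{Discussion}\label{sec:discussion}

Rapid mixing of swap algorithms for all margins does not depend on the symmetry of the uniform distribution. It persists under arbitrary weights of polynomially bounded ratio and under nested structural zeros. Corollary~\ref{cor:dichotomy} shows that, among families closed under deletion and duplication, no further supports can be added. Rescaling the weights in a row or column changes neither $\pi$ nor the chains, so $W$ may be minimized over all such rescalings.

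We have not optimized the exponents, and the bounds are too large to prescribe run lengths. For uniform matrices without structural zeros, the bound of \cite{FQW26} is much sharper. It remains open to find the correct powers of $m$, $n$ and $W$ in the weighted model, and to quantify how much the Rectangle Loop proposal gains there. It would also be useful to recognize which margins mix rapidly on a support that is not nested.

\end{document}
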